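\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\DeclareMathOperator{\vol}{vol}

\title{Minimal target sets with unbounded thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The target sets of a graph with vertex thresholds are the keys of a pure Horn function. B\'erczi, Boros, \v{C}epek, Ku\v{c}era and Makino gave a polynomial delay algorithm for the minimal keys of a pure Horn CNF, applied it to graphs with bounded thresholds, and asked whether the bound on the thresholds is needed.

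We show that it cannot be dropped unless $\PP=\NP$: a single threshold larger than two already rules out output-polynomial time. Under the Strong Exponential Time Hypothesis, the linear dependence of their algorithm on the number of Horn clauses of the graph is essentially optimal. Under the Exponential Time Hypothesis, the known delay $n^{O(k)}$ for maximal induced $k$-degenerate subgraphs is optimal up to the constant in the exponent.

We then extend efficient generation to a large family of unbounded thresholds. If every threshold lies between half of the degree and a fixed fraction $\rho<1$ of it (rounded up), then the minimal target sets can be generated in incremental quasi-polynomial time, and in incremental polynomial time on graphs of bounded degeneracy. The constant one half is sharp. Assuming $\PP\neq\NP$, for fixed rational $\rho\in(0,1]$ and fixed $\delta\geq 2$, the thresholds $\lceil\rho\deg(v)\rceil$ admit an output-polynomial algorithm on $\delta$-degenerate graphs if and only if $\rho\geq 1/2$.
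\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple graph on $n$ vertices. We write $\Gamma(v)$ for the set of neighbors of $v$, and put $d(v)=|\Gamma(v)|$ and $d_X(v)=|\Gamma(v)\cap X|$. A graph is \emph{$k$-degenerate} if its vertices can be ordered so that each has at most $k$ later neighbors. The least such $k$ is its \emph{degeneracy}, which is also the largest minimum degree of a subgraph.

Given \emph{thresholds} $t:V\to\mathbb{Z}_{\geq 0}$ and an initial set $S$ of active vertices, we repeatedly activate a vertex $v$ that has at least $t(v)$ active neighbors. The final set does not depend on the order of these steps. If it is $V$, then $S$ is a \emph{target set}. We denote by $N$ the number of inclusionwise minimal target sets. Activation is forward chaining in the pure Horn CNF
\[
\Psi_G=\{A\to v \mid v\in V,\ A\subseteq\Gamma(v),\ |A|=t(v)\},
\qquad\text{which has}\quad m=\sum_{v\in V}\binom{d(v)}{t(v)}
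\]
clauses. Thus the target sets are the \emph{keys} of $\Psi_G$, that is, the sets of variables that imply all the others. We assume $m\geq 1$, as otherwise $V$ is the only target set.

A generation algorithm lists each minimal target set once. It is \emph{output-polynomial} if its total time is polynomial in $n+N$. It runs in \emph{incremental polynomial time} if, in addition, the first $i$ sets appear within time polynomial in $n+i$. Its \emph{delay} is the longest time it runs without producing an output.

Lucchesi and Osborn \cite{LO} showed that the minimal keys of a pure Horn CNF can be generated in output-polynomial time. Our starting point is the following result.

\begin{theorem}[B\'erczi, Boros, \v{C}epek, Ku\v{c}era and Makino \cite{BBCKM}]\label{thm:known}
The minimal keys of a pure Horn CNF can be generated with polynomial delay. Applied to $\Psi_G$, the algorithm generates the minimal target sets with delay $m\cdot n^{O(1)}$.
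\end{theorem}

The explicit bound can be read off their proof. The algorithm traverses a digraph on the minimal keys. For each clause $A\to v$ with $v\in K$, it finds an out-neighbor of $K$ by greedily shrinking $(K\setminus\{v\})\cup A$. For $\Psi_G$ this takes time $n^{O(1)}$ per clause if the activation process is run in $G$ and the visited sets are stored in a trie.

The delay is polynomial in $n$ when the thresholds are bounded, and \cite{BBCKM} closes by asking whether polynomial delay is possible without this restriction. Theorem~\ref{thm:known} also gives polynomial delay when $d(v)-t(v)$ is bounded. This case includes the maximal induced $k$-degenerate subgraphs, for which Conte, Grossi, Marino, Uno and Versari \cite{CGMUV} obtained delay $O(|E|\,n^{k+2})$. For majority thresholds, on the other hand, $m$ is exponential in the maximum degree. The smallest target sets for these thresholds are well studied \cite{ABW,Chen}, but we know of no output-sensitive algorithm for the minimal ones. For the related problem of generating minimal defensive alliances, Fernau, Mann, Meier and Vollmer \cite{FMMV} excluded output-polynomial time unless $\PP=\NP$.

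\paragraph{Our results}
Section~\ref{sec:arb} answers the question of \cite{BBCKM} in the negative, assuming $\PP\neq\NP$. It also shows that the factor $m$ in Theorem~\ref{thm:known} cannot be lowered to $m^{1-\varepsilon}$ under the Strong Exponential Time Hypothesis (SETH), and that the exponent in \cite{CGMUV} cannot be lowered to $o(k)$ under the Exponential Time Hypothesis (ETH). See \cite{IP,book} for these hypotheses.

Section~\ref{sec:maj} goes beyond Theorem~\ref{thm:known} for thresholds with $d(v)/2\leq t(v)\leq\lceil\rho d(v)\rceil$, where $\rho<1$ is fixed. On graphs of degeneracy $\delta$, we generate the first $i$ minimal target sets in time $n^{O(1)}(i+1)^{O(\min\{\delta,\log(i+1)\})}$. This is incremental polynomial time on planar graphs, for example, although it is not a polynomial delay bound.

Section~\ref{sec:below} shows that for every rational $0<\rho<1/2$, the thresholds $\lceil\rho d(v)\rceil$ allow no output-polynomial algorithm on $2$-degenerate graphs unless $\PP=\NP$.

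\section{Arbitrary Thresholds}\label{sec:arb}

All our lower bounds use the time-out argument of Lawler, Lenstra and Rinnooy Kan \cite{LLR}. We map each instance of a decision problem in polynomial time to a pair $(G,t)$ such that
\begin{itemize}
\item[(a)] for no-instances, $N$ is bounded by a fixed polynomial in $n$, and
\item[(b)] for yes-instances, some minimal target set encodes a solution.
\end{itemize}
We then run a generation algorithm for the time it is allowed when $N$ obeys the bound in (a). If it has not stopped, the answer is yes. If it has, then by (b) the answer can be read from its output.

\subsection{One Large Threshold}

Let $2\leq q<k\leq|U|$, and let $\cF$ be a family of nonempty subsets of $U$, each of size at most $q$, whose union is $U$. A subset of $U$ is \emph{independent} if it contains no member of $\cF$. The graph $G_{\cF}$ consists of $U$, a clique $Q$ of size $q$, a vertex $c_F$ for each $F\in\cF$, and a vertex $z$. We join $c_F$ to all of $F\cup Q$, and $z$ to all of $U$ and to one vertex of $Q$. We set $t(c_F)=|F|$, $t(z)=k$, and $t(v)=1$ for $v\in U\cup Q$.

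\begin{lemma}\label{lem:basic}
Every independent set of size $k$ is a minimal target set of $G_{\cF}$, and there are at most $2n$ other minimal target sets.
\end{lemma}
\begin{proof}
A vertex of $Q$ activates $Q$, then every $c_F$, then $U$, and finally $z$. Each $c_F$ and $z$ has a neighbor in $Q$. So every vertex outside $U$ is a target set by itself. A set $S\subseteq U$ has no neighbor in $U\cup Q$, hence it is a target set exactly when it contains a member of $\cF$ or has at least $k$ elements. The minimal such sets are the independent sets of size $k$ and the minimal members of $\cF$.
\end{proof}

\begin{theorem}\label{thm:np}
Unless $\PP=\NP$, minimal target sets cannot be generated in output-polynomial time, even if all thresholds but one are at most $2$.
\end{theorem}
\begin{proof}
It is $\NP$-complete to decide whether a graph without isolated vertices has an independent set of a given size $k\geq 3$. Let $\cF$ be its edge set and let $q=2$. Lemma~\ref{lem:basic} gives (a) and (b).
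\end{proof}

\begin{remark}
The same conclusion holds when all thresholds equal one number $k$ given in the input. Attach $k-t(v)$ leaves to each vertex $v$ above, and then set all thresholds to $k$. The leaves belong to every target set and restore the original thresholds.
\end{remark}

SETH states that there is no $\gamma>0$ such that, for every $q$, satisfiability of $q$-CNFs with $\nu$ variables can be decided in time $O(2^{(1-\gamma)\nu})$.

\begin{theorem}\label{thm:seth}
Under SETH, there is no $\varepsilon>0$ for which all minimal target sets can be generated in total time $m^{1-\varepsilon}(n+N)^{O(1)}$.
\end{theorem}
\begin{proof}
Suppose there is such an $\varepsilon<1$, and let $b=\lceil 3/\varepsilon\rceil$. Fix $q\geq 2$ and take a $q$-CNF. After adding unused variables, it has $\nu=bk$ variables with $k>q$. In the manner of \cite{PW}, split the variables into $k$ blocks of size $b$, and let $U$ consist of the $k2^b$ assignments to single blocks.

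Put into $\cF$ every pair of assignments to the same block. For each clause, also put into $\cF$ every choice of one assignment per block meeting the clause that falsifies it. The independent sets of size $k$ are then the satisfying assignments, so (a) and (b) hold by Lemma~\ref{lem:basic}.

We have $n=\nu^{O(1)}$. The vertices other than $z$ contribute $\nu^{O(1)}$ to $m$, while $z$ contributes
\[
\binom{k2^b+1}{k}\leq\bigl(e(2^b+1)\bigr)^k\leq 2^{(b+3)k}\leq 2^{(1+\varepsilon)\nu}.
\]
Thus satisfiability is decided in time $2^{(1-\varepsilon^2)\nu}\nu^{O(1)}$ for every fixed $q$, contrary to SETH.
\end{proof}

\subsection{Thresholds Close to the Degree}

Suppose that all degrees exceed $k$ and $t(v)=d(v)-k$ for every $v$. Then a vertex can be activated exactly when it has at most $k$ inactive neighbors. Hence the minimal target sets are the complements of the vertex sets of maximal induced $k$-degenerate subgraphs.

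In \textsc{Multicolored Clique} we are given a graph whose vertex set $U$ is partitioned into $\ell\geq 2$ classes $U_1,\dots,U_\ell$ of size $s\geq 2$, and we look for a clique with one vertex in each class. The problem is $\NP$-complete, and $\mathsf{W}[1]$-hard with parameter $\ell$. Under ETH it cannot be solved in time $f(\ell)|U|^{o(\ell)}$ for any computable $f$ \cite{CHKX,book}. As usual, time bounds are taken to be computable.

\begin{theorem}\label{thm:deg}
Given a graph and an integer $k$, its $N$ maximal induced $k$-degenerate subgraphs cannot be generated in total time
\begin{itemize}
\item[(i)] $(n+N)^{O(1)}$, unless $\PP=\NP$;
\item[(ii)] $f(k)(n+N)^{O(1)}$ for a computable $f$, unless $\mathsf{FPT}=\mathsf{W}[1]$;
\item[(iii)] $f(k)(n+N)^{o(k)}$ for a computable $f$, unless ETH fails.
\end{itemize}
\end{theorem}
\begin{proof}
We reduce from \textsc{Multicolored Clique} with $k=\ell+2\geq 4$. It suffices to verify (a) and (b), with a polynomial that does not depend on $\ell$.

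Let $\cF$ consist of the classes $U_j$ and of the sets $(U_j\cup U_{j'})\setminus\{u,u'\}$, where $j\neq j'$ and the vertices $u\in U_j$ and $u'\in U_{j'}$ are nonadjacent. A set $S\subseteq U$ with $|S|\geq|U|-\ell$ contains no member of $\cF$ if and only if $U\setminus S$ is a multicolored clique. Fix an order on each class and consider also its reverse. A \emph{segment} is a nonempty prefix of one of these $2\ell$ orders. Write each $F\in\cF$ as a union of at most four segments.

We first build a graph $G_0$ containing $U$. For each of the orders $(u_1,\dots,u_s)$, take a path $u_1,g_2,\dots,g_s$ with new vertices $g_i$, and join $g_i$ to $u_i$. For every $F$ that uses the segment $\{u_1,\dots,u_i\}$ of this order, insert a new vertex into the path just after $g_i$, or just after $u_1$ if $i=1$. We call it a \emph{tap} of $F$. Add a vertex $c_F$ adjacent to the taps of $F$, and a vertex $z$ adjacent to all of $U$.

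Taps have threshold $1$, the vertices $g_i$ have threshold $2$, and the vertices of $U$ have threshold $3$. The threshold of $c_F$ is its number of taps, and $t(z)=|U|-\ell$. Let $Z=\{z\}\cup\{c_F\mid F\in\cF\}$. Writing $d_0$ for degrees in $G_0$, we have $d_0(u)=3$ for $u\in U$ and $d_0(v)\leq 4$ for all $v\neq z$.

Next we raise the degrees. A \emph{block} is a copy of $K_{k+2}$ with five distinguished vertices $a,b,a',b',w$, from which the edge $ab$ is removed. We set $t(w)=2$ and give its other vertices threshold $1$. Attaching a block to $v$ means adding the edge $vw$. Attach $k+t(v)-d_0(v)$ blocks to each $v\in V(G_0)\setminus Z$, attach $k-2$ blocks to each $c_F$, and attach none to $z$. Arrange all blocks cyclically, and join the vertex $b$ of each to the vertex $a$ of the next. There are at least $|Z|$ blocks. For each $x\in Z$ choose a different one, and replace its edge $a'b'$ by $a'x$ and $xb'$. The resulting graph $G$ has polynomial size and satisfies $t(v)=d(v)-k\geq 1$ for all $v$.

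The block vertices of threshold $1$ induce a connected subgraph, so any one of them activates all block vertices. Each $v\in V(G_0)\setminus\{z\}$ then has $k+t(v)-d_0(v)\geq t(v)$ active neighbors in blocks, and finally $U$ activates $z$. It follows that every block vertex and every vertex of $Z$ is a target set by itself.

For a tap $y$ and a vertex $x$ on the same path, let $W(x,y)$ consist of $x$ and of those $u_i$ for which $g_i$ lies strictly between $x$ and $y$. This set activates $y$, and $W(u_1,y)$ is the segment belonging to $y$. A \emph{basic set} for $F$ is a union of sets $W(x_y,y)$, one for each tap $y$ of $F$. It activates $c_F$, so it is a target set. There are at most $n^5$ basic sets in total, and those contained in $U$ are exactly the members of $\cF$.

Now let $S\subseteq V(G_0)\setminus Z$ be a target set, and stop the process just before the first vertex of $Z$ is activated. Up to this moment no block vertex and no vertex of $U\setminus S$ can become active.

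We claim that for each active tap $y$, the set $S$ contains some $W(x,y)$. If $y\in S$, take $x=y$. Otherwise a neighbor $y_1$ of $y$ on the path was active before $y$. If $y_1\notin S$, then it was activated without the help of $y$. So its other neighbor $y_2$ on the path was active earlier, and if $y_1=g_i$ then also $u_i\in S$. Continuing in the same direction, we reach a vertex $x\in S$ with $W(x,y)\subseteq S$, as claimed.

Consequently, if the first activated vertex of $Z$ is some $c_F$, then $S$ contains a basic set. If it is $z$, then $|S\cap U|\geq|U|-\ell$. In a no-instance $S$ contains a member of $\cF$ in the second case, so every minimal target set is a singleton or a basic set, and $N\leq n+n^5$. In a yes-instance, let $C$ be a multicolored clique. Then $U\setminus C$ activates $z$, while its proper subsets fall under neither case. Thus $U\setminus C$ is a minimal target set.
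\end{proof}

\section{Majority Thresholds}\label{sec:maj}

In this section we fix $\rho\in[1/2,1)$, and assume that $G$ has no isolated vertices and that
\begin{equation}\label{eq:maj}
d(v)/2\leq t(v)\leq\lceil\rho\, d(v)\rceil\qquad\text{for all } v\in V.
\end{equation}
With $\rho=2/3$ this covers both simple majority, $t(v)=\lceil d(v)/2\rceil$, and strict majority, $t(v)=\lfloor d(v)/2\rfloor+1$. Hidden constants depend only on $\rho$.

The hard instances of Section~\ref{sec:arb} have many clauses and few minimal target sets. We show that this cannot happen under \eqref{eq:maj}. Let $\Delta$ be the maximum degree and $\delta$ the degeneracy of $G$. Fix $p=2^{-b}$ with $b$ an integer and $4p\leq 1-\rho$, and put
\[
\lambda=p^5\max\Bigl\{\frac{\Delta}{2\delta},\frac{\delta}{4}\Bigr\}.
\]

\subsection{The Number of Minimal Target Sets}

For $K\subseteq V$ let $\vol(K)=\sum_{v\in K}d(v)$. The first lemma rests on the familiar fact that a majority step does not enlarge the cut between active and inactive vertices; see Morris \cite{Morris}.

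\begin{lemma}\label{lem:vol}
Every target set $K$ satisfies $\vol(K)\geq\max\{\Delta/2,\delta^2/4\}$.
\end{lemma}
\begin{proof}
List $K$ first and then the other vertices in order of activation. At most $\vol(K)$ edges leave a prefix contained in $K$. Each later vertex has at least half of its neighbors before it, so adding it to the prefix does not increase the number of leaving edges. Hence at most $\vol(K)$ edges leave any prefix.

A vertex of degree $\Delta$ has at least $\Delta/2$ neighbors on one side, which gives the first bound. For the second, take a subgraph of minimum degree $\delta$ and a prefix containing exactly $j=\lceil\delta/2\rceil$ of its vertices. At least $j(\delta-j+1)\geq\delta^2/4$ edges leave this prefix.
\end{proof}

Random target sets were used in \cite{ABW} to bound the minimum size of a target set. We need a distribution with a different property: no fixed target set should be likely to lie inside the random one. Let $V^+=\{v\in V\mid 2p\,d(v)\geq\delta\}$ and $V^-=V\setminus V^+$. For $X\subseteq V^-$ define
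\[
Y(X)=\{v\in V^+\cup X\mid d_X(v)\leq 2p\,d(v)\}
\qquad\text{and}\qquad S(X)=V\setminus Y(X).
\]

\begin{lemma}\label{lem:target}
$S(X)$ is a target set for every $X\subseteq V^-$.
\end{lemma}
\begin{proof}
By \eqref{eq:maj}, a vertex $v$ can be activated once it has at most $4p\,d(v)$ inactive neighbors. First go through $Y(X)\cap V^+$ in an order in which each vertex has at most $\delta$ later neighbors. At its turn, $v$ has at most $\delta+d_X(v)\leq 4p\,d(v)$ inactive neighbors. After that, all inactive vertices lie in $Y(X)\cap X$, and each such vertex $v$ has at most $d_X(v)\leq 2p\,d(v)$ inactive neighbors.
\end{proof}

Let $X$ contain each vertex of $V^-$ independently with probability $p$, and let $\eta_v$ be the indicator of $v\in V^+\cup X$. For a target set $K$ put
\[
f_K=\sum_{v\in K}\eta_v\bigl(2p\,d(v)-d_X(v)\bigr).
\]
The variables $\eta_v$ and $d_X(v)$ are independent, with $\E\eta_v\geq p$ and $\E d_X(v)\leq p\,d(v)$. Therefore
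\begin{equation}\label{eq:mean}
\E f_K\geq p^2\vol(K)>0.
\end{equation}
Let $h_K=1-f_K/\E f_K$. If $K\subseteq S(X)$, then no term of $f_K$ is positive. Thus
\begin{equation}\label{eq:contain}
K\subseteq S(X)\quad\text{implies}\quad h_K\geq 1.
\end{equation}

We use McDiarmid's inequality \cite{McD}. It says that if $f$ is a function of independent variables, and changing the variable with index $u$ changes $f$ by at most $c_u$, then for $a>0$ each of the events $f-\E f\geq a$ and $f-\E f\leq -a$ has probability at most $\exp(-2a^2/\sum_u c_u^2)$.

\begin{lemma}\label{lem:tail}
For every target set $K$ and every $x>0$, each of the events $h_K\geq x$ and $h_K\leq -x$ has probability at most $e^{-\lambda x^2}$.
\end{lemma}
\begin{proof}
Adding $u\in V^-$ to $X$ changes the term of each neighbor of $u$ in $K$ by at most $1$. If $u\in K$, it also changes the term of $u$ by at most $d(u)$. So we may take $c_u=d_K(u)+d(u)$ for $u\in K$, and $c_u=d_K(u)$ otherwise. Then $c_u\leq 2d(u)\leq\delta/p$ and $\sum_u c_u\leq 2\vol(K)$, whence $\sum_u c_u^2\leq 2\delta\vol(K)/p$. By \eqref{eq:mean}, each of the two probabilities is at most $\exp(-x^2p^5\vol(K)/\delta)$. Lemma~\ref{lem:vol} gives $p^5\vol(K)/\delta\geq\lambda$.
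\end{proof}

\begin{theorem}\label{thm:count}
Under \eqref{eq:maj} we have $N\geq e^{\lambda}$. In particular, $N\geq 2^{\Omega(\Delta/\delta+\delta)}\geq 2^{\Omega(\sqrt{\Delta})}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:target}, the set $S(X)$ always contains a minimal target set. By \eqref{eq:contain} and Lemma~\ref{lem:tail}, it contains any given one with probability at most $e^{-\lambda}$. Hence $Ne^{-\lambda}\geq 1$.
\end{proof}

\subsection{The Algorithm}

As $m\leq n2^{\Delta}$, Theorem~\ref{thm:count} bounds the total time of the algorithm of Theorem~\ref{thm:known} in terms of $n$ and $N$. That algorithm may still spend exponential time on its first few outputs. We obtain these outputs instead by derandomizing the choice of $X$.

A multiset $\Omega\subseteq\{0,1\}^r$ is \emph{$\varepsilon$-biased} if every character $(-1)^{\sum_{i\in I}x_i}$ with $I\neq\emptyset$ has average at most $\varepsilon$ in absolute value over $\Omega$. Such a multiset can be constructed deterministically in time $(r/\varepsilon)^{O(1)}$ \cite{AGHP,NN}. For $g:\{0,1\}^r\to\mathbb{R}$, let $\|g\|$ be the sum of the absolute values of its coefficients in the basis of characters. This norm is submultiplicative, and a product of bits has norm $1$. The average of $g$ over $\Omega$ differs from its average over $\{0,1\}^r$ by at most $\varepsilon\|g\|$.

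\begin{lemma}\label{lem:early}
For every integer $1\leq j\leq\lambda/2$, at least $2^j/3$ distinct minimal target sets can be found deterministically in time $n^{O(1)}2^{O(j)}$.
\end{lemma}
\begin{proof}
Let $K$ be a minimal target set. By Lemma~\ref{lem:tail},
\[
\E h_K^{2j}=\int_0^\infty jy^{j-1}\Pr(h_K^2\geq y)\,dy
\leq 2\int_0^\infty jy^{j-1}e^{-\lambda y}\,dy=\frac{2\,j!}{\lambda^j}\leq 2\cdot 2^{-j}.
\]
Represent the indicator of $u\in X$ as a product of $b$ uniform bits, using separate bits for each $u\in V^-$. As functions of these bits, $\|f_K\|\leq 2\vol(K)$, and so $\|h_K\|\leq C:=1+2/p^2$ by \eqref{eq:mean}.

Let $\Omega$ be $\varepsilon$-biased with $\varepsilon=(2C^2)^{-j}$. The average of $h_K^{2j}$ over $\Omega$ is at most $2\cdot 2^{-j}+\varepsilon C^{2j}=3\cdot 2^{-j}$. By \eqref{eq:contain}, we have $K\subseteq S(X)$ for at most a $3\cdot 2^{-j}$ fraction of the points of $\Omega$. For each point of $\Omega$, compute $S(X)$ and shrink it greedily to a minimal target set. No set results from more than this fraction of the points, so at least $2^j/3$ distinct sets are found.
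\end{proof}

\begin{theorem}\label{thm:alg}
For fixed $\rho<1$ and thresholds satisfying \eqref{eq:maj}, the minimal target sets can be generated deterministically so that, for every $1\leq i\leq N$, the first $i$ of them appear within time
\[
n^{O(1)}\,(i+1)^{O(\min\{\delta,\ \log(i+1)\})}.
\]
The algorithm stops within the same bound for $i=N$.
\end{theorem}
\begin{proof}
Run the procedure of Lemma~\ref{lem:early} for $j=1,\dots,\lfloor\lambda/2\rfloor$, and then the algorithm of Theorem~\ref{thm:known}. Output each set when it is first found, using a trie to detect repetitions.

Let $j=\lceil\log_2(3i)\rceil$. If $j\leq\lambda/2$, then $i$ sets have appeared by the end of round $j$, after time $n^{O(1)}(i+1)^{O(1)}$. Otherwise $\lambda=O(\log(i+1))$, and all rounds together take time $n^{O(1)}(i+1)^{O(1)}$. In this case the definition of $\lambda$ gives
\[
\delta=O(\log(i+1))\qquad\text{and}\qquad\Delta=O(\delta\log(i+1)).
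\]
Hence $m\leq n2^{\Delta}\leq n(i+1)^{O(\delta)}$. The second stage finds $i$ distinct sets in time $i\,m\,n^{O(1)}$, and by then at least $i$ sets have been output. This proves the bound. As $\lambda\leq\ln N$ by Theorem~\ref{thm:count}, the same estimates with $i=N$ bound the whole run.
\end{proof}

\section{Thresholds Below One Half}\label{sec:below}

Below one half, an activation can enlarge the cut, so a few vertices of small degree may activate the whole graph. We use this to imitate the graph $G_{\cF}$ with thresholds that are proportional to the degrees.

\begin{theorem}\label{thm:below}
Fix a rational $0<\rho<1/2$. Unless $\PP=\NP$, minimal target sets for the thresholds $t(v)=\lceil\rho\,d(v)\rceil$ cannot be generated in output-polynomial time. This holds even for $2$-degenerate graphs in which all degrees but one are bounded by a constant depending on $\rho$.
\end{theorem}
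\begin{proof}
Choose positive integers $q>1/\rho$ and $B$ with $B\geq\rho(2B+1)$, and let $M=\lfloor 2B/\rho\rfloor-2B$. Then $q\geq 3$, $M\geq 2B$ and $B<\rho(2B+M)\leq 2B$. Choose an integer $L>M$ with $B<\rho L$ and $\rho(2L+qB+1)\leq L$.

We first show that the following gap problem is $\NP$-hard. Given a graph $H$ of maximum degree at most $q$ on a set $U$, with $k=\lceil\rho(|U|+B)\rceil\leq|U|$, distinguish $\alpha(H)\geq k$ from $\alpha(H)<k-B$. Here $\alpha$ denotes the independence number.

Deciding whether $\alpha(H_0)\geq k_0$ is $\NP$-complete for graphs $H_0$ of maximum degree three and $k_0\leq|V(H_0)|$ \cite{GJS}. Taking $B+1$ disjoint copies of $H_0$ and $k=(B+1)k_0$ creates the gap. Both the gap and the inequality $k\leq|U|$ survive if we add a disjoint $K_q$ or an isolated vertex and increase $k$ by one. The first operation decreases $k-\rho(|U|+B)$ by $\rho q-1>0$, and the second increases it by $1-\rho<1$. Apply the first until this quantity is negative, and then the second until it is nonnegative. After linearly many steps it lies in $[0,1)$, which means $k=\lceil\rho(|U|+B)\rceil$.

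We now construct $G$. A \emph{bundle} of width $w$ between two vertices consists of $w$ new vertices adjacent to exactly these two. The new vertices have threshold $\lceil 2\rho\rceil=1$. For $B\leq w<L$, a \emph{$w$-ramp} from $x$ to $y$ is a sequence $x=x_w,x_{w+1},\dots,x_{L+1}=y$ with a bundle of width $i$ between $x_i$ and $x_{i+1}$ for $w\leq i\leq L$. The vertices $x_{w+1},\dots,x_L$ are new, and we call them \emph{joints}. The joint $x_{i+1}$ has degree $2i+1$, and so threshold at most $i$. Hence an active $x$, or any active joint, eventually gives $y$ at least $L$ active neighbors.

Start with $U$, a vertex $c_e$ for each edge $e$ of $H$, and a vertex $z$. For each of these vertices $x$, create a \emph{ring vertex} $r_x$. Add
\begin{itemize}
\item an edge $zu$ for each $u\in U$, and a bundle of width $B$ between each $c_e$ and each end of $e$;
\item a $B$-ramp from each ring vertex to the next one in some cyclic order;
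\item a $B$-ramp from $r_u$ to $u$ for each $u\in U$;
\item an $M$-ramp from each $c_e$ to $r_{c_e}$, and a $B$-ramp from $z$ to $r_z$.
\end{itemize}
Then $d(z)=|U|+B$, $d(c_e)=2B+M$, and $d(u)\leq L+qB+1$ for $u\in U$. Each ring vertex $r$ has degree $L+2B$ or $2L+B$. By the choice of the constants,
\[
t(z)=k,\qquad B<t(c_e)\leq 2B,\qquad t(u)\leq L,\qquad B<t(r)\leq L.
\]
Only $z$ has unbounded degree. Deleting the bundle vertices, which have degree two, leaves a star and isolated vertices. So $G$ is $2$-degenerate.

Let $Z$ consist of $z$, the vertices $c_e$, the ring vertices, and the joints of all ramps that end in a ring vertex. Every vertex of $Z$ activates some ring vertex. This activates all ring vertices, then $U$, then $z$ and all $c_e$, and then the rest of $G$. Thus each vertex of $Z$ is a target set by itself.

For $u\in U$, let $Y_u$ consist of $u$, the joints and bundles of the ramp from $r_u$ to $u$, and the bundles between $u$ and the vertices $c_e$. The components of $G-Z$ are the sets $Y_u$ and single bundle vertices, so they have bounded size.

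Suppose that $\alpha(H)<k-B$, and let $S$ be a minimal target set disjoint from $Z$. Activate vertices outside $Z$ for as long as possible. During this stage the components of $G-Z$ do not affect one another. At its end, some $x\in Z$ has at least $t(x)$ active neighbors. If $x=z$, then at least $k-B$ vertices of $U$ are active, and two of them form an edge $e$ of $H$. Then $c_e$ has at least $2B$ active neighbors. So we may choose $x\neq z$.

The part of $S$ lying in the components adjacent to $x$ activates $x$. It is therefore a target set, and equals $S$ by minimality. As $x$ has bounded degree, $|S|$ is bounded by a constant. This proves (a).

Suppose now that $H$ has an independent set $I$ of size $k$. It activates $z$, so it is a target set. For $I'\subsetneq I$, let $Y=\bigcup_{u\in I'}Y_u$. Outside $Y$, only $z$, the vertices $c_e$ and the vertices $r_u$ can have neighbors in $Y$. The vertex $z$ has fewer than $k$ such neighbors. Each $r_u$ has at most $B$, and so does each $c_e$, because $I'$ is independent. Hence $I'$ activates nothing outside $Y$. Thus $I$ is a minimal target set, which proves (b).
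\end{proof}

\begin{corollary}\label{cor:dich}
Assume $\PP\neq\NP$, and fix a rational $\rho\in(0,1]$ and an integer $\delta\geq 2$. The minimal target sets of $\delta$-degenerate graphs with thresholds $\lceil\rho\,d(v)\rceil$ can be generated in output-polynomial time if and only if $\rho\geq 1/2$. In that case they can be generated in incremental polynomial time.
\end{corollary}
\begin{proof}
Isolated vertices have threshold zero and can be deleted. Apply Theorem~\ref{thm:below} for $\rho<1/2$ and Theorem~\ref{thm:alg} for $1/2\leq\rho<1$. For $\rho=1$ we have $m=n$, and Theorem~\ref{thm:known} applies.
\end{proof}

\section{Conclusions}

Unless $\PP=\NP$, the polynomial delay result of \cite{BBCKM} for target sets does not extend to arbitrary thresholds, and under SETH their passage to a Horn CNF is essentially optimal in the worst case. Thresholds between half of the degree and a fixed fraction $\rho<1$ of it behave differently, because a vertex of large degree then forces many minimal target sets. This gave incremental quasi-polynomial time on all graphs, and incremental polynomial time on graphs of bounded degeneracy.

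We leave two questions about majority thresholds. Is there an output-polynomial algorithm for all graphs? Can polynomial delay be achieved on graphs of bounded degeneracy?

\end{document}
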